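# A graphon-signal analysis of inequalities between tree densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine whether linear inequalities between homomorphism densities of trees can be checked by an algorithm. Hatami and Norin proved that no such algorithm exists for general graphs. Their reduction extracts integers from densities of graphs with cycles, using structures that are invisible to trees. We replace cycles by signals. Working with the graphon-signals of Levie, we show that one message passing layer can force the nonzero values of a signal to be reciprocals of integers, with a quadratic error bound, and that the required signals can be stored in the node degrees. It follows that validity is undecidable already for a fixed finite list of trees of radius two, and for a fixed finite list of caterpillars. Radius two is optimal: the densities of the first $k$ stars in any graphon are attained by a step graphon with at most $13(k+1)$ steps, so polynomial inequalities between star densities are decidable. Two applications follow: 1) the exact decidability thresholds for density inequalities in terms of treewidth, pathwidth and tree-depth, and 2) the undecidability of verifying message passing networks with normalized sum aggregation, even linear ones.

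## 1 Introduction

Many results in extremal graph theory state that an inequality

$$c_1\,t(F_1,G)+\dots+c_\ell\,t(F_\ell,G)\ge 0 \tag{1}$$

holds for every graph $G$. Here, $t(F,G)$ is the probability that a random map $V(F)\to V(G)$ is a homomorphism. We call such an inequality *valid*. Lovász [15] and Razborov [18] asked whether valid inequalities can be certified in a systematic way. Hatami and Norin [11] gave a strong negative answer: validity is undecidable.

Their theorem does not cover the case in which all $F_i$ are trees, which to our knowledge has remained open. This case is of special interest for two reasons. First, tree densities determine exactly the information that is available to color refinement [6, 10] and to message passing neural networks (MPNNs) with normalized sum aggregation [5]. Second, trees have a substantial positive theory. Comparisons between their densities go back at least to Sidorenko [20], and an inequality between two products of tree densities can be decided by linear programming [13, 1]. One might hence expect that general tree inequalities are decidable too.

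We show that they are not, and we find the radius at which decidability is lost. Our starting point is the idea, due to Levie [14], of treating a graphon and a signal on its nodes as one object, on which message passing acts. Once the signal is a free variable, it can carry arithmetic. Our results are of the following two kinds.

> **(1)** Hilbert's tenth problem reduces to the validity of linear inequalities between densities of trees of radius two. The same is true for caterpillars.
>
> **(2)** Trees of radius one cannot distinguish a graphon from a suitable stochastic block model, whose number of blocks is linear in the size of the trees. Their inequalities are hence decidable.

To prove (1), we construct a polynomial functional of graphon-signals that bounds the distance of the reciprocal signal from the integers. We then make the signal a function of the degree, which turns the functional into a combination of tree densities. To prove (2), we count the positive eigenvalues of a second variation.

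We follow [11] in adding a large penalty term to a Diophantine polynomial. The penalty itself, and the analysis of stars, are new. Table 1 compares our results with past work.

**The difficulty with trees.** A reduction from Hilbert's tenth problem must find a copy of the integers among the possible values of the densities. In [11], this is the sequence of Turán graphs, which are detected by comparing edges with triangles. Blekherman, Raymond and Wei [4] use power sums of eigenvalues, which are densities of cyclic patterns. A recent preprint [22] obtains undecidability even for inequalities between two products of densities, a problem that is decidable for forests.

Trees see neither the number of parts of a Turán graph nor the multiplicity of an eigenvalue. Indeed, a tree with $e$ edges has density $\rho^e$ in *every* regular graphon of degree $\rho$. The undecidability theorems for MPNNs with sum aggregation [19, 2] do not help either. They rely on exact counts of nodes, which disappear in the dense limit. The integers must therefore come from the way in which the degree changes along the edges.

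## 2 Background

We write $\mathbb N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. Graphs are finite and simple.

A tree has *radius at most $r$* if all of its nodes are within distance $r$ of some node. The trees of radius at most one are the *stars* $K_{1,j}$, $j\geq0$. A *caterpillar* is obtained by attaching leaves to the nodes of a path. If this path is a single edge, the caterpillar is called a *double star*.

### 2.1 Graphons and homomorphism densities

A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its degree function and homomorphism densities are

$$d_W(x)=\int_0^1W(x,y)\,dy,\qquad t(F,W)=\int_{[0,1]^{V(F)}}\prod_{ij\in E(F)}W(x_i,x_j)\,dx .$$

A *step graphon* with $n$ steps is constant on the products of the sets of a partition of $[0,1]$ into $n$ sets. Every graph induces a step graphon with the same densities.

The graphs are dense in the space of graphons with the cut distance, and each $t(F,\cdot)$ is continuous [16]. Hence, (1) is valid if and only if it holds for all graphons. Densities are multiplicative over disjoint unions, so a linear combination of forest densities is the same as a polynomial in tree densities.

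If $F^{\mathbf k}$ is obtained from $F$ by attaching $k_i$ new leaves to each node $i$, then

$$t(F^{\mathbf k},W)=\int\prod_{ij\in E(F)}W(x_i,x_j)\prod_{i\in V(F)}d_W(x_i)^{k_i}\,dx. \tag{2}$$

### 2.2 Graphon-signals and message passing

We use the setting of [14]. A *graphon-signal* is a pair $(W,f)$, where $W$ is a graphon and $f$ is a bounded measurable function on $[0,1]$, possibly vector valued. A *message function* $\Phi$ is a finite sum of products of a function of the receiver and a function of the transmitter. Its *normalized sum aggregation* is

$$\mathrm{Agg}(W,\Phi_f)(x)=\int_0^1W(x,y)\,\Phi\big(f(x),f(y)\big)\,dy .$$

A layer of an MPNN replaces $f(x)$ by an *update function* of $f(x)$ and $\mathrm{Agg}(W,\Phi_f)(x)$. The output of the network is a *readout function* of the integral of the last signal. On a graph with $n$ nodes, the integrals become sums divided by $n$.

### 2.3 Diophantine sets and real algebra

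We use two classical theorems.

**Theorem 2.1 (Davis, Putnam, Robinson, Matiyasevich; see [17]).** *For every recursively enumerable set $A\subset\mathbb N$ there are $h\geq1$ and $P_0\in\mathbb Z[a,z_1,\dots,z_h]$ such that, for every $a\in\mathbb N$, we have $a\in A$ if and only if $P_0(a,z)=0$ for some $z\in\mathbb Z^h$.*

**Theorem 2.2 (Tarski [21]).** *The first order theory of the ordered field of real numbers is decidable.*

## 3 Graphon-signal inequalities

In this section, we express Diophantine problems as inequalities between functionals of graphon-signals. The proofs of this section and the next are in the appendices.

### 3.1 The defect of a graphon-signal

For $u,v\in[0,1]$, let

$$\kappa(u,v)=\big((u-v)^2-u^2v^2\big)^2\in[0,1].$$

If $u,v>0$, then $\kappa(u,v)=0$ exactly when $|1/u-1/v|=1$.

**Definition 3.1.** Let $(W,f)$ be a graphon-signal with $0\le f\le1$. Its *drift* is the aggregated signal

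$$D(x)=\int_0^1W(x,y)\,f(y)^4\big(f(y)-f(x)\big)\,dy .$$

Its *defect* is $\mathrm{Def}(W,f)=10\,\mathcal E+\mathcal V$, where

$$\mathcal E=\iint W(x,y)\,f(x)f(y)\,\kappa\big(f(x),f(y)\big)\,dx\,dy,\qquad
\mathcal V=\int_0^1 f\,(1-2f)^2\big(10D-f^{10}\big)^2\,dx .$$

Informally, suppose that the defect vanishes, and consider a node whose signal is neither $0$ nor $1/2$. Since $\mathcal V=0$, its drift is positive, so it has neighbors with a larger signal. Since $\mathcal E=0$, moving to such a neighbor decreases $1/f$ by exactly one. This descent can only end at $1/f=2$, so it must have started at an integer.

### 3.2 Integrality of the signal

We need a quantitative form of this observation. Let $\theta(u)=\operatorname{dist}(1/u,\mathbb Z)$ for $0<u\le 1$, and let $\theta(0)=0$.

**Theorem 3.2 (Integrality inequality).** *For every graphon-signal $(W,f)$ with $0\le f\le 1$,*

$$\int_0^1 f(x)^{23}\,\theta\big(f(x)\big)^2\,dx\ \le\ \mathrm{Def}(W,f).$$

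The proof is given in Appendix A.

### 3.3 Signals induced by the degree

We use a second channel $g:[0,1]\to[0,1]$ to mark the nodes that read the values of $f$. Define the *reading kernel*

$$\omega(x,z)=W(x,z)\,\kappa\big(f(x),f(z)\big)\,g(z)\in[0,1].$$

Both channels will eventually be functions of the degree. Degrees are used as labels in a similar way in the theory of finitely forcible graphons [9]. The polynomials

$$\varphi(s)=\tfrac14(3s-1)^2(3s-2)^2,\qquad \gamma(s)=\tfrac14(3s-1)^2$$

map $[0,1]$ into $[0,1]$. We call $(f,g)=(\varphi\circ d_W,\gamma\circ d_W)$ the *degree signal* of $W$.

The next lemma, proved in Appendix B, shows that any finite set of integers can be displayed with zero defect.

**Lemma 3.3.** *Let $S\subset\{2,3,\dots\}$ be finite and nonempty, and let $N=\max S$. There is a step graphon $W$, with steps $I_2,\dots,I_N,Z,H$ of positive measure, whose degree signal has the following properties.*

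1. *$f=1/n$ on $I_n$, and $f=0$ on $Z\cup H$.*
2. *$\mathrm{Def}(W,f)=0$.*
3. *For $x\in I_n$, we have $\omega(x,z)>0$ if and only if $n\in S$ and $z\in Z$.*

### 3.4 Diophantine tests on graphon-signals

We first rewrite a Diophantine equation in reciprocal variables.

**Lemma 3.4.** *Let $A\subset\mathbb N$ be recursively enumerable. There are $m\ge2$ and polynomials $R\in\mathbb Z[a,u_1,\dots,u_m]$ and $M\in\mathbb Z[a]$ such that, for every $a\in\mathbb N$, we have $M(a)\geq0$ and the following hold.*

1. *$R(a,\cdot)$ is symmetric. It vanishes if one of the $u_i$ is zero, or if two of them are equal.*
2. *If $a\notin A$, then $R(a,u)\ge -M(a)\sum_{i=1}^m u_i^{23}\theta(u_i)^2$ for every $u\in[0,1]^m$.*
3. *If $a\in A$, then $R(a,1/n_1,\dots,1/n_m)<0$ for some distinct integers $n_1,\dots,n_m\ge2$.*

A *template* is a forest $F$ whose nodes are the *value nodes* $1,\dots,m$ and some additional *probe nodes*. We require that every edge joins a value node to a probe node, and that no node is isolated. For a template $F$, define

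$$Q_a(W,f,g)=m\,M(a)\,\mathrm{Def}(W,f)+\int_{[0,1]^{V(F)}}R\big(a,f(x_1),\dots,f(x_m)\big)\prod_{ij\in E(F)}\omega(x_i,x_j)\,dx, \tag{3}$$

where each edge $ij$ is written with its value node first.

**Theorem 3.5.** *Let $A,R,M$ be as in Lemma 3.4, and let $F$ be any template.*

1. *If $a\notin A$, then $Q_a(W,f,g)\ge0$ for every graphon $W$ and all signals $f,g$ with values in $[0,1]$.*
2. *If $a\in A$, then $Q_a(W,f,g)<0$ for some step graphon $W$ and its degree signal $(f,g)$.*

Both statements of this subsection are proved in Appendix C. The first part of Theorem 3.5 holds for arbitrary signals. We therefore never need to force a graphon to have any particular degree structure.

## 4 Graphon-signal analysis of tree inequalities

We now remove the signals, and derive the consequences for graphs and for MPNNs.

### 4.1 An undecidability theorem for trees

When $(f,g)$ is the degree signal, (2) turns $Q_a$ into a linear combination of forest densities. The shape of these forests is determined by the template.

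**Theorem 4.1 (Diophantine representation by trees).** *Let $\mathcal F$ be one of the following classes:*

- *(a) the trees of radius at most two;*
- *(b) the caterpillars;*
- *(c) the forests whose components are caterpillars of radius at most two.*

*For every recursively enumerable $A\subset\mathbb N$ there are $F_1,\dots,F_\ell\in\mathcal F$ and $c_1,\dots,c_\ell\in\mathbb Z[a]$ such that, for every $a\in\mathbb N$,*

$$\sum_{i=1}^{\ell}c_i(a)\,t(F_i,G)\ge0\ \text{ for every graph }G\qquad\Longleftrightarrow\qquad a\notin A .$$

In (a) and (b), the graphs $F_i$ are connected, so no products of densities are used.

**Corollary 4.2.** *Each of the three classes contains a fixed list $F_1,\dots,F_\ell$ with the following properties.*

1. *Given $c\in\mathbb Z^\ell$, the validity of (1) is undecidable. More precisely, it is complete for the co-recursively enumerable problems.*
2. *The order of the smallest counterexample to an invalid inequality (1) is not bounded by any computable function of $c$.*
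3. *No sound proof system with a recursively enumerable set of theorems proves all of the valid inequalities (1).*
4. *The cone of vectors $c\in\mathbb R^\ell$ for which (1) is valid is not semialgebraic.*

Theorem 4.1 and Corollary 4.2 are proved in Appendix D.

### 4.2 A decidability theorem for stars

Let $s_j(W)=t(K_{1,j},W)=\int_0^1d_W^j$. Carathéodory's theorem gives a distribution with few atoms and the same first $k$ moments as $d_W$. However, this distribution need not be the degree distribution of a graphon.

For the edge together with a single star, Kenyon, Radin, Ren and Sadun [12] showed by variational arguments that the extremal and the entropy maximizing graphons are step graphons. We treat all of the stars up to a given size at once.

**Theorem 4.3 (Step graphons attain all star densities).** *For every $k\in\mathbb N$ and every graphon $W$, there is a step graphon $W'$ with at most $13(k+1)$ steps such that $s_j(W')=s_j(W)$ for every $j\in[k]$.*

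**Remark 4.4.** The linear growth in $k$ is necessary. Take $W(x,y)=\mathbb 1_{\{x+y\ge1\}}$, whose degree is uniformly distributed. If $W'$ has $n\le k/2$ steps, with degrees $d_1,\dots,d_n$, then $\prod_i(s-d_i)^2$ has degree at most $k$. Its mean is zero under the degree distribution of $W'$, and positive under that of $W$.

Together, Theorems 4.1 and 4.3 give the following thresholds.

**Corollary 4.5.** *Consider the problem of deciding the validity of (1), given integers $c_i$ and graphs $F_i$ from a class $\mathcal F$.*

1. *If $\mathcal F$ consists of the forests whose components have radius at most $r$, the problem is decidable if and only if $r\le1$.*
2. *If $\mathcal F$ consists of the graphs of tree-depth at most $r$, it is decidable if and only if $r\le2$.*
3. *If $\mathcal F$ consists of the graphs of treewidth at most $r$, or of pathwidth at most $r$, it is decidable if and only if $r=0$.*

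The proofs are given in Appendix E.

**Table 1.** Decidability results for inequalities between homomorphism densities.

| Work | Form of the inequality | Graphs $F_i$ | Validity |
|---|---|---|---|
| Hatami and Norin [11] | linear | contain cycles | undecidable |
| Blekherman, Raymond and Wei [4] | polynomial | contain cycles | undecidable |
| Preprint [22] | product versus product | contain cycles | undecidable |
| Kopparty and Rossman [13]; see also [1] | product versus product | trees | decidable |
| **Theorem 4.1** | linear | **trees of radius two, or caterpillars** | **undecidable** |
| **Theorem 4.3** | polynomial | **stars** | **decidable** |

### 4.3 Verification of MPNNs

Consider MPNNs with normalized sum aggregation, rational coefficients, the constant input signal $1$, and a scalar output. The *verification problem* asks whether the output of a given network is nonnegative on every graph.

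**Theorem 4.6.**

1. *For polynomial message, update and readout functions, verification is decidable for one layer and undecidable for two layers.*
2. *For linear message, update and readout functions, verification is undecidable. This holds for a fixed network, with only the weights of the readout given as input.*

The proof is given in Appendix F. Linear maps can be implemented by ReLU networks, so the second part also applies to ReLU MPNNs whose messages depend on both endpoints of an edge.

## 5 Discussion

We settled the decidability of linear inequalities between tree densities, and found the exact threshold in the radius. The main step was to pass to graphon-signals. There, integrality follows from one explicit inequality, and the degrees are only needed in order to build counterexamples.

Our undecidability results concern exact inequalities. The infimum of the left side of (1) can be approximated to any prescribed accuracy, by evaluating it on a finite net in the space of graphons. For Lipschitz MPNNs, the covering and continuity theorems of [14] play the same role. What cannot be computed is the accuracy that is needed in order to determine the sign.

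Two natural classes remain open. The first is the forests of double stars, which lie between the two sides of Corollary 4.5. In the proof of Theorem 4.1(c), only the term of $\mathcal V$ that contains $D^2$ leaves this class. The second is the paths, for which the inequalities between two products were studied in [3]. Paths correspond to linear MPNNs whose messages depend only on the transmitter.

## Appendix A. The integrality inequality

We prove Theorem 3.2, starting with a pointwise estimate. Identity (4) below is the one that underlies ground state representations of Dirichlet forms; see [7].

**Lemma A.1.** *For all $u,v\in[0,1]$,*

$$u^4v^4\,(v-u)\big(u^9\theta(u)^2-v^9\theta(v)^2\big)\le uv\,\kappa(u,v).$$

*Proof.* Both sides are symmetric in $u$ and $v$, and the left side vanishes if $uv=0$ or $u=v$. We may hence assume that $0<u<v$. Let $s=\theta(u)$ and $t=\theta(v)$. Expanding both sides shows that

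$$(v^9-u^9)(u^9s^2-v^9t^2)=u^9v^9(s-t)^2-(u^9s-v^9t)^2. \tag{4}$$

We drop the last square and multiply by $(v-u)/(v^9-u^9)$, which is positive and at most $v^{-8}$. This gives

$$(v-u)(u^9s^2-v^9t^2)\le u^9v\,(s-t)^2\le uv\,(s-t)^2. \tag{5}$$

Let $\delta=1/u-1/v>0$. The distance to $\mathbb Z$ is $1$-periodic and $1$-Lipschitz, so

$$|s-t|\le|\delta-1|\le|\delta^2-1|=\frac{|(u-v)^2-u^2v^2|}{u^2v^2}.$$

Hence $u^4v^4(s-t)^2\le\kappa(u,v)$. Multiplying (5) by $u^4v^4$ completes the proof. ∎

*Proof of Theorem 3.2.* Inside integrals, write $u=f(x)$ and $v=f(y)$. By the symmetry of $W$ and Lemma A.1,

$$\begin{aligned}
\int u^{13}\theta(u)^2D(x)\,dx
&=\iint W(x,y)\,u^4v^4(v-u)\,u^9\theta(u)^2\,dx\,dy\\
&=\frac12\iint W(x,y)\,u^4v^4(v-u)\big(u^9\theta(u)^2-v^9\theta(v)^2\big)\,dx\,dy\ \le\ \frac{\mathcal E}{2}.
\end{aligned} \tag{6}$$

Next, $(10D-u^{10})^2+20u^{10}D=100D^2+u^{20}\ge u^{20}$. Multiplying by $u^3\theta(u)^2$ gives

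$$u^{23}\theta(u)^2\le u^3\theta(u)^2(10D-u^{10})^2+20\,u^{13}\theta(u)^2D .$$

For $u>0$ we have $\theta(u)\le|1/u-2|$, so $u^2\theta(u)^2\le(1-2u)^2$ on all of $[0,1]$. The integral of the first term on the right is therefore at most $\mathcal V$. By (6), the integral of the second is at most $10\,\mathcal E$. ∎

## Appendix B. Step graphons with zero defect

We prove Lemma 3.3.

**The steps.** Let $I_n$ have measure $1/(10n^2)$, for $2\le n\le N$. The total measure of these sets is less than $(\pi^2/6-1)/10<1/15$. Choose $Z$ so that $J=I_2\cup\dots\cup I_N\cup Z$ has measure exactly $1/15$. Let $H$ be the complement of $J$, of measure $14/15$.

**The graphon on $J\times J$.** For $3\le n\le N+1$, set

$$w_n=n^7(n-1)^7\sum_{j=n}^{N}j^{-16}.$$

Then $w_{N+1}=0$, and $0\le w_n\le\sum_{j\ge3}j^{-2}<1$. Define $W=w_n$ between $I_{n-1}$ and $I_n$ for $3\le n\le N$, and $W=1$ between $Z$ and $I_n$ for $n\in S$. On the rest of $J\times J$, set $W=0$.

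**The degrees.** We have $\varphi(1/15)=(18/25)^2>1/2$ and $\varphi(1/3)=0$. Hence, for every $n\ge2$ there is $\delta_n\in(1/15,1/3)$ with $\varphi(\delta_n)=1/n$. We assign the target degree $\delta_n$ to $I_n$, the target degree $2/3$ to $Z$, and the target degree $1/3$ to $H$.

Consider a step $X\subset J$ with target degree $\delta$. Let $e\le1/15$ be the value of $\int_JW(x,y)\,dy$ for $x\in X$. Define

$$W=\tfrac{15}{14}(\delta-e)\quad\text{between }X\text{ and }H.$$

This number is in $[0,1]$, since $1/15<\delta\le2/3$, and it gives $X$ its target degree. After this is done for all $X\subset J$, the integral $\int_JW(x,y)\,dy$ takes a single value $e_H\le 1/15$ for $x\in H$. Setting $W=\frac{15}{14}(1/3-e_H)$ on $H\times H$ gives $H$ its target degree as well. Since $\varphi(1/3)=\varphi(2/3)=0$, property 1 holds.

**The defect.** If $W(x,y)f(x)f(y)\neq0$, then $x$ and $y$ lie in consecutive steps $I_{n-1}$ and $I_n$, where $\kappa(f(x),f(y))=0$. Hence $\mathcal E=0$.

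The integrand of $\mathcal V$ vanishes on $Z\cup H$, where $f=0$, and on $I_2$, where $f=1/2$. For $x\in I_n$ with $n\ge3$, only $I_{n-1}$ and, if $n<N$, the step $I_{n+1}$ contribute to the drift. Thus

$$10D(x)=\frac{w_n}{n(n-1)^7}-\frac{w_{n+1}}{n(n+1)^7}
=n^6\sum_{j=n}^Nj^{-16}-n^6\sum_{j=n+1}^Nj^{-16}=n^{-10}=f(x)^{10}.$$

Hence $\mathcal V=0$, which proves property 2.

**The reading kernel.** Let $x\in I_n$. There are three cases.

- If $z\in I_{n'}$, then $W(x,z)=0$ or $\kappa(f(x),f(z))=0$.
- If $z\in H$, then $g(z)=\gamma(1/3)=0$.
- If $z\in Z$, then $\kappa(f(x),f(z))=n^{-4}$ and $g(z)=1/4$. Moreover, $W(x,z)$ is $1$ for $n\in S$ and $0$ otherwise.

This proves property 3. ∎

## Appendix C. Diophantine tests

### C.1 Proof of Lemma 3.4

Let $P_0$ be given by Theorem 2.1, let $m=2h$, and define

$$P(a,n_1,\dots,n_m)=\prod_{\pi}P_0\big(a,\ n_{\pi(1)}-2n_{\pi(2)},\ \dots,\ n_{\pi(m-1)}-2n_{\pi(m)}\big),$$

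where $\pi$ runs over the permutations of $[m]$. This polynomial has integer coefficients and is symmetric in $n_1,\dots,n_m$.

If $a\notin A$, then $|P(a,n)|\ge1$ for every $n\in\mathbb Z^m$. If $a\in A$, take a solution $z$ of $P_0(a,z)=0$, and set $n_{2i}=4^iL$ and $n_{2i-1}=2\cdot4^iL+z_i$. For a large integer $L$, these are distinct integers, each at least $2$, and $P(a,n)=0$.

Let $\Delta\ge1$ be an integer bound on the total degree of $P$, and let $\|P\|$ be the sum of the absolute values of its coefficients. Write $U=u_1\cdots u_m$, and define

$$R(a,u)=U^{2\Delta+23}\,\Big(4P(a,1/u_1,\dots,1/u_m)^2-1\Big)\prod_{i<j}(u_i-u_j)^2,$$

$$C(a)=\Delta\,2^\Delta\,\|P\|\,a^\Delta,\qquad M(a)=4m\,C(a)^2 .$$

The function $R$ is a polynomial with integer coefficients that is divisible by $U^{23}$. Properties 1 and 3 follow directly.

For property 2, let $a\notin A$. We may assume that $R(a,u)<0$. Then all $u_i$ are positive, and the point $y=(1/u_1,\dots,1/u_m)$ satisfies $|P(a,y)|<1/2$. Choose $n\in\mathbb Z^m$ with $|y_i-n_i|=\theta(u_i)$ for every $i$.

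On the segment from $y$ to $n$, all coordinates lie in $[0,2/U]$. Hence, on this segment, each partial derivative of $P(a,\cdot)$ is at most $C(a)U^{-\Delta}$ in absolute value. It follows that

$$\tfrac12<|P(a,n)-P(a,y)|\le C(a)\,U^{-\Delta}\sum_i\theta(u_i).$$

By the Cauchy–Schwarz inequality, $U^{2\Delta}\le M(a)\sum_i\theta(u_i)^2$. Since $\prod_{i<j}(u_i-u_j)^2\le1$ and $U\le u_i$, we get

$$R(a,u)\ge-U^{2\Delta+23}\ge-M(a)\sum_iu_i^{23}\theta(u_i)^2 .\qquad∎$$

### C.2 Proof of Theorem 3.5

Let $a\notin A$. The product of the reading kernels in (3) takes values in $[0,1]$. By Lemma 3.4, the integrand in (3) is therefore at least $-M(a)\sum_{i=1}^mf(x_i)^{23}\theta(f(x_i))^2$. By Theorem 3.2,

$$Q_a(W,f,g)\ge m\,M(a)\Big(\mathrm{Def}(W,f)-\int_0^1f^{23}\theta(f)^2\,dx\Big)\ge0 .$$

Now let $a\in A$. Take $n_1,\dots,n_m$ from Lemma 3.4, and apply Lemma 3.3 with $S=\{n_1,\dots,n_m\}$. The defect vanishes, so it remains to show that the integral in (3) is negative.

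Consider a point at which the integrand is nonzero. By property 1 of Lemma 3.4, the values $f(x_1),\dots,f(x_m)$ are nonzero and distinct. Each value node has a neighbor in $F$, so property 3 of Lemma 3.3 shows that each of these values is $1/n$ for some $n\in S$. They hence form a permutation of $1/n_1,\dots,1/n_m$. By the symmetry of $R$, the integrand is negative at this point.

Lastly, the integrand is nonzero whenever $x_i\in I_{n_i}$ for every value node $i$ and $x_j\in Z$ for every probe node $j$. This is a set of positive measure. ∎

## Appendix D. Undecidability of tree inequalities

*Proof of Theorem 4.1.* We choose the template according to the class.

- For (a), take one probe node, adjacent to all of the value nodes.
- For (b), take $m-1$ probe nodes, where the $i$-th is adjacent to the value nodes $i$ and $i+1$. This template is a path.
- For (c), take $m$ probe nodes, where the $i$-th is adjacent only to the value node $i$. This template is a matching.

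Substitute $f=\varphi\circ d_W$ and $g=\gamma\circ d_W$ in (3), and expand.

The term $\mathcal E$ is the integral of $W(x,y)$ times a polynomial in $d_W(x)$ and $d_W(y)$. In $\mathcal V$, write $D(x)^2$ as a double integral over two neighbors $y,y'$ of $x$. By (2), the defect is then a rational linear combination of densities of trees obtained by attaching leaves to a path with at most three nodes. These are caterpillars of radius at most two, so they belong to all three classes.

By (2) again, the second term of (3) is a linear combination of densities $t(F^{\mathbf k},W)$, with coefficients in $\mathbb Q[a]$. For the three templates, $F^{\mathbf k}$ is, respectively, a tree of radius at most two, a caterpillar, and a forest of double stars.

After multiplying by a positive integer, we obtain an expression $\sum_ic_i(a)\,t(F_i,W)$ with $F_i\in\mathcal F$ and $c_i\in\mathbb Z[a]$. By Theorem 3.5, it is nonnegative on all graphons if and only if $a\notin A$. By Section 2.1, the same is true with graphs in place of graphons. ∎

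*Proof of Corollary 4.2.* Apply Theorem 4.1 to the halting set $A$.

The invalid inequalities are recursively enumerable, since one can search through all graphs for a counterexample. Together with Theorem 4.1, this gives part 1. A computable bound as in part 2 would make validity decidable. So would a proof system as in part 3, by searching for a proof and for a counterexample in parallel.

If the cone in part 4 were semialgebraic, its preimage under the polynomial map $a\mapsto c(a)$ would be a finite union of points and intervals in $\mathbb R$. Then $A$ would be finite or cofinite, which is false. ∎

## Appendix E. Star densities

### E.1 Proof of Theorem 4.3

The vectors $(s_1,\dots,s_k)$ of step graphons with at most $13(k+1)$ steps form a compact set, and step graphons are dense among all graphons. It is hence enough to prove the following claim.

> Let $z=(s_1(W_0),\dots,s_k(W_0))$ for a step graphon $W_0$, and let $\epsilon>0$. There is a step graphon $W$ with at most $13(k+1)$ steps such that $\sum_{j=1}^k(s_j(W)-z_j)^2\le\epsilon$.

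Let $n_0$ be the number of steps of $W_0$. Among the step graphons with at most $n_0$ steps, choose $W$ that maximizes

$$\Psi(W)=\epsilon\,s_{k+1}(W)-\sum_{j=1}^k\big(s_j(W)-z_j\big)^2 .$$

A maximizer exists, since $\Psi$ is a continuous function of the measures of the steps and of the values of the graphon. As $\Psi(W)\ge\Psi(W_0)\ge0$ and $s_{k+1}(W)\leq 1$, the required approximation holds.

Delete the steps of measure zero, and merge steps of equal degree by averaging $W$. This does not change the degree function, so $W$ is still a maximizer. We may hence assume that $W$ has $n\le n_0$ steps, with measures $\mu_i>0$, values $w_{ij}$, and degrees $d_1<\dots<d_n$. It remains to bound $n$.

Define

$$p(x)=\epsilon x^{k+1}-2\sum_{j=1}^k\big(s_j(W)-z_j\big)x^j,\qquad L(V)=\int_0^1p\big(d_V(x)\big)\,dx,\qquad u_i=p'(d_i).$$

For every graphon $V$,

$$\Psi(V)-\Psi(W)=L(V)-L(W)-\sum_{j=1}^k\big(s_j(V)-s_j(W)\big)^2. \tag{7}$$

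**Varying the values.** By (7), the derivative of $\Psi$ with respect to $w_{ij}=w_{ji}$ is a positive multiple of $u_i+u_j$. Hence,

$$w_{ij}=1\ \text{ if }u_i+u_j>0,\qquad w_{ij}=0\ \text{ if }u_i+u_j<0. \tag{8}$$

This has three consequences.

(i) *We have $u_1\le\dots\le u_n$.* Suppose that $u_j<u_i$. If $w_{jl}>0$, then $u_j+u_l\ge0$, so $u_i+u_l>0$ and $w_{il}=1$. Thus $w_{jl}\le w_{il}$ for every $l$. This gives $d_j\le d_i$, so $j<i$.

(ii) *For $i<j$, the interval $[u_i,u_j]$ contains $-u_l$ for some $l$.* Otherwise, for every $l$, the numbers $u_i+u_l$ and $u_j+u_l$ are both positive or both negative. By (8), rows $i$ and $j$ of $w$ are then equal, which contradicts $d_i<d_j$.

(iii) *There are at most $k-1$ indices $i$ with $u_i=u_{i+1}$, and at most $k$ indices $l$ with $p''(d_l)<0$.* The polynomial $p''$ is nonzero and has degree $k-1$, so the first statement follows from Rolle's theorem. The set $\{p''<0\}$ is a union of at most $k$ intervals. On each of them $p'$ is strictly decreasing, so by (i) each contains at most one degree $d_l$.

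**Varying the measures.** Let $\eta\in\mathbb R^n$ satisfy $\sum_i\eta_i=0$. For small $|\tau|$, let $W_\tau$ be a step graphon with the values $w_{ij}$ and the measures $\mu_i+\tau\eta_i$. Its degrees are $d_i+\tau(w\eta)_i$, so

$$L(W_\tau)=\sum_i(\mu_i+\tau\eta_i)\,p\big(d_i+\tau(w\eta)_i\big).$$

Let $K$ be the symmetric matrix with entries $K_{ij}=\max(u_i+u_j,0)$. By (8), we have $K_{ij}=w_{ij}(u_i+u_j)$. Therefore,

$$\frac{d^2}{d\tau^2}L(W_\tau)\Big|_{\tau=0}=\eta^{\mathsf T}K\eta+\sum_l\mu_l\,p''(d_l)\,(w\eta)_l^2. \tag{9}$$

Impose the following linear conditions on $\eta$:

- $\sum_i\eta_i=0$;
- $\frac{d}{d\tau}s_j(W_\tau)|_{\tau=0}=0$ for every $j\in[k]$;
- $(w\eta)_l=0$ whenever $p''(d_l)<0$.

By (iii), they define a subspace of codimension at most $2k+1$. On this subspace, the last sum in (7), with $V=W_\tau$, is $O(\tau^4)$. The maximality of $W$ hence implies that (9) is nonpositive. The last sum in (9) is nonnegative, so $\eta^{\mathsf T}K\eta\le0$. We conclude that

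$$K\text{ has at most }2k+1\text{ positive eigenvalues.} \tag{10}$$

**Counting the steps.** Let $v_1<\dots<v_r$ be the distinct positive values among the $u_i$. We claim that $r\le4k+4$. We may assume that $r\ge3$, and we set $q=\lfloor(r-1)/2\rfloor$.

For each $\alpha\in[q]$, use (ii) to choose $i_\alpha$ with $-u_{i_\alpha}\in[v_{2\alpha-1},v_{2\alpha}]$, and choose $j_\alpha$ with $u_{j_\alpha}=v_{2\alpha+1}$. These $2q$ indices are distinct. Since every $u_{i_\alpha}$ is negative, the corresponding principal submatrix of $K$ has the form

$$\begin{pmatrix}0&B\\ B^{\mathsf T}&*\end{pmatrix},\qquad B_{\alpha\beta}=\max(u_{i_\alpha}+v_{2\beta+1},0).$$

We have $B_{\alpha\alpha}\ge v_{2\alpha+1}-v_{2\alpha}>0$. For $\beta<\alpha$, we have $v_{2\beta+1}\le v_{2\alpha-1}\le-u_{i_\alpha}$, so $B_{\alpha\beta}=0$. Hence $B$ is invertible.

The submatrix thus defines a nondegenerate quadratic form on $\mathbb R^{2q}$ that vanishes on a subspace of dimension $q$. Such a form has exactly $q$ positive eigenvalues. By (10), $q\le2k+1$, which gives $r\le4k+4$.

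Now let $r'$ be the number of distinct negative values among the $u_i$. Grouping them into consecutive pairs gives $\lfloor r'/2\rfloor$ disjoint closed intervals in $(-\infty,0)$. By (ii), each contains one of $-v_1,\dots,-v_r$. Hence $r'\le2r+1$.

Including the possible value $0$, the $u_i$ take at most $3r+2\le12k+14$ distinct values. By (i) and (iii),

$$n\le(12k+14)+(k-1)=13(k+1).\qquad∎$$

### E.2 Proof of Corollary 4.5

A linear combination of densities of star forests is a polynomial in $s_1,\dots,s_k$, for some $k$. By Theorem 4.3, it is nonnegative on all graphons if and only if it is nonnegative on the step graphons with at most $13(k+1)$ steps. The latter is a first order statement about finitely many real numbers $\mu_i$ and $w_{ij}$. It is hence decidable by Theorem 2.2.

The graphs of tree-depth at most two are exactly the star forests, and trees of radius at most two have tree-depth at most three [8]. Graphs of treewidth or pathwidth zero have no edges, and caterpillars have treewidth and pathwidth at most one. The three statements now follow from the previous paragraph and Corollary 4.2. ∎

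## Appendix F. Verification of MPNNs

We prove Theorem 4.6. The output of an MPNN on a graph equals its output on the induced graphon [14], so we work with graphons.

**One layer.** For the constant input signal, the aggregated message is $d_W(x)\Phi(1,1)$. The signal after the update is hence a polynomial in $d_W(x)$, and the output is a polynomial in finitely many star densities. Verification is decidable by Corollary 4.5.

**Two layers.** Let the first layer compute $d_W$. Let the second layer aggregate the signals

$$b_j(x)=\int_0^1W(x,y)\,d_W(y)^j\,dy,\qquad 0\le j\le k.$$

Consider a tree $T$ of radius at most two, rooted at a center. Suppose that the children of the root have $j_1,\dots,j_r$ children, respectively. For $k\ge\max_i j_i$,

$$t(T,W)=\int_0^1b_{j_1}(x)\cdots b_{j_r}(x)\,dx .$$

Every integer linear combination of such densities is therefore the output of a two-layer network with a polynomial update and the identity readout. Corollary 4.2 for class (a) gives undecidability.

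**Linear networks.** For a scalar signal $f$, the linear message function $\Phi(u,v)=(u,v)$ has the aggregation $(\mathsf Df,\mathsf Wf)$, where

$$\mathsf Df(x)=d_W(x)f(x),\qquad \mathsf Wf(x)=\int_0^1W(x,y)f(y)\,dy .$$

A layer with linear message and update functions can thus apply $\mathsf D$, $\mathsf W$ or the identity to each channel.

If the caterpillar $T$ is obtained by attaching $k_1,\dots,k_r$ leaves to the consecutive nodes of a path, then (2) gives

$$t(T,W)=\int_0^1\big(\mathsf D^{k_1}\mathsf W\,\mathsf D^{k_2}\cdots\mathsf W\,\mathsf D^{k_r}1\big)(x)\,dx .$$

Take the fixed caterpillars $F_1,\dots,F_\ell$ of Corollary 4.2, and use one channel for each of them. This gives a fixed linear network whose last signal has the integral $(t(F_1,W),\dots,t(F_\ell,W))$. For the linear readout with weights $c_1,\dots,c_\ell$, verification is exactly the validity of (1), which is undecidable. ∎
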